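# On the Critical Temperature of the Meta Gibbs Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint-training meta Gibbs algorithm draws the meta parameter and all task-specific parameters at one inverse temperature $\gamma$. We determine how large $\gamma$ can be, and what this limit costs, when the loss is bounded and every task has density at most $B$ with respect to a common distribution. This covers all $B$-class problems whose tasks share an input distribution. Let $\theta=1-1/B$. With $m$ tasks and enough samples per task, the worst-case meta generalization error jumps from $0$ to $1$ at $\gamma=\theta^{-1}m\log m$, and we find its exact exponent below this threshold. At the best temperature, the worst-case excess risk against a comparator using $K$ nats per task is $(1+o(1))\theta K/\log m$, even if the temperature is chosen after seeing the data. The algorithm thus needs a number of tasks exponential in $1/\epsilon$ to reach excess risk $\epsilon$, whereas a version with two temperatures needs $O(1/\epsilon^2)$.

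## I. Introduction

A meta learner observes $n$ samples from each of $m$ tasks and outputs a meta parameter, which a base-learner then uses on a new task. Its generalization has been studied through uniform convergence [2], PAC-Bayesian bounds [3]–[5] and information measures [6]–[9].

Bu, Tetali, Aminian, Rodrigues and Wornell [1] model joint training by a single Gibbs distribution over all parameters. They state two distribution-free bounds on its meta generalization error, of orders $\gamma/(mn)$ and $\gamma/m+\gamma/n$, and regard the second as suboptimal. The first would permit any $\gamma=o(mn)$. The second is informative only for $\gamma<m$, where the data of a task change the base-learner's prior by a factor of at most $e$.

We locate the true limit for a basic class of environments, with no restriction on the size of the parameter spaces. Our contributions are the following.

- We bound the meta generalization error by $\sqrt{e^{\theta\gamma/m}/m}$, up to logarithmic factors and a term vanishing with $n$.
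- We construct matching examples, which give a zero–one law at $\gamma=\theta^{-1}m\log m$.
- We show that the optimally tuned algorithm has worst-case excess risk of order $1/\log m$, and we identify the constant. A lower bound of this order survives any change of the base-learner at test time.

## II. Preliminaries

Logarithms are natural, $C$ denotes an absolute constant that may change between occurrences, and all suprema are assumed measurable.

The Gibbs distribution with inverse temperature $\lambda>0$, prior $\pi$ and bounded energy $f$ is $\rho\propto e^{-\lambda f}\pi$. Every distribution $\nu$ satisfies
$$\int f\,d\nu+\frac{\mathrm{KL}(\nu\|\pi)}{\lambda}=-\frac1\lambda\log\int e^{-\lambda f}d\pi+\frac{\mathrm{KL}(\nu\|\rho)}{\lambda}.\tag{1}$$

For $S\subset\mathbb R^d$, let $\mathrm{Rad}(S)=\mathbb E\sup_{s\in S}|\langle\sigma,s\rangle|$, where $\sigma$ is uniform on $\{\pm1\}^d$. Let $\mathcal N(S,\epsilon)$ be the Euclidean covering number. A set $I$ of coordinates is *$\epsilon$-shattered* if there are levels $h_i$ such that, for each $\sigma\in\{\pm1\}^I$, some $s\in S$ has $\sigma_i(s_i-h_i)\ge\epsilon$ for all $i\in I$. The largest size of such a set is $\mathrm{fat}(S,\epsilon)$. We use four standard results.

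- *Symmetrization* [19]. The expected uniform deviation of a function class on $m$ i.i.d. points is at most $(2/m)\mathbb E\,\mathrm{Rad}(S)$, where $S$ is its restriction to those points.
- *Contraction* [19]. Applying to each coordinate an $L$-Lipschitz function that vanishes at $0$ multiplies $\mathrm{Rad}$ by at most $2L$.
- *Dudley's bound*, in the truncated form of [20]. If $S$ lies in the centered ball of radius $\varrho$ and $0<a\le\varrho$, then
$$\mathrm{Rad}(S)\le Ca\sqrt d+C\int_a^\varrho\sqrt{\log(2\mathcal N(S,\epsilon))}\,d\epsilon.\tag{2}$$
- *The Mendelson–Vershynin theorem* [17]. If $S\subset[-1,1]^d$ and $0<\epsilon<1$, then
$$\log\mathcal N(S,\epsilon\sqrt d)\le C\,\mathrm{fat}(S,\epsilon/C)\log(2/\epsilon).\tag{3}$$

## III. Background and Related Work

**Gibbs Algorithms:** In supervised learning with losses in $[0,1]$, the Gibbs algorithm has generalization error at most $\gamma/(2n)$ [10]. This error is a multiple of the symmetrized KL information [11], because partition functions cancel between a joint law and a product law. Lemma 3 below applies that cancellation after conditioning on a rare event. The hyper-posteriors of [4], [5] have separate temperatures at the two levels and achieve polynomial rates, under bounds that depend on the complexity of the meta parameter.

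**Overfitting of Posteriors:** Grünwald and Langford [12] showed that a large family of poor classifiers can outweigh a good one in a Bayesian posterior. Zhu and Srebro [13] determined the worst-case error along the regularization path of two-part MDL, where suitable regularization restores polynomial rates. Our examples borrow this use of many poor candidates, together with the idea of task memorization [14]. In our setting, no point on the path gives a polynomial rate.

**Uniform Convergence of Log-Partition Functions:** Dimension-free bounds exponential in the inverse temperature are known in entropic optimal transport [15], [21]. Contracting through the logarithm, as in [15], and then through the exponential would reach only $\gamma\approx\frac12m\log m$ here. For binary labels, this is a quarter of the true threshold. We instead bound a shattering dimension, using the perceptron covering argument of [16] and the familiar link between shattering by convex sets and inscribed cubes (see, e.g., [18]).

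## IV. Critical Temperature of the Meta Gibbs Algorithm

### A. Problem Formulation

The training tasks $M_1,\dots,M_m$ and the test task $T$ are i.i.d. from an environment $P_\tau$. A task $M$ determines a distribution $P^M$ on $\mathcal Z$. The datasets $D_1,\dots,D_m,D_T$ each contain $n$ i.i.d. samples from the corresponding task.

The loss $\ell(u,w,z)$ takes values in $[0,1]$, where $u$ is the meta parameter and $w$ is the task-specific parameter. Write $L_E(u,w,D)$ for its average over $D$ and $L_P(u,w,M)$ for its mean under $P^M$.

Put $\beta=\gamma/m$. Given probability priors $\pi(du)$ and $\pi(dw|u)$, the meta Gibbs algorithm of [1] is
$$P^\gamma(du,dw_{1:m}|D_{1:m})\propto\pi(du)\prod_{i=1}^m e^{-\beta L_E(u,w_i,D_i)}\pi(dw_i|u).$$
Its base-learner and meta-learner are
$$q_{u,D}(dw)=\frac{e^{-\beta L_E(u,w,D)}\pi(dw|u)}{V(u,D)},\qquad P^\gamma(du|D_{1:m})\propto\pi(du)\prod_iV(u,D_i),$$
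where $V(u,D)$ is the normalizing constant. With $W_T\sim q_{U,D_T}$, the expected meta generalization error is
$$\overline{\mathrm{gen}}=\mathbb E\Big[L_P(U,W_T,T)-\frac1m\sum_iL_E(U,W_i,D_i)\Big].$$
All our examples have product priors. For such priors, this is also the error of the super-task Gibbs algorithm of [1].

Fix $B>1$ and let $\theta=1-1/B$. A problem is **$B$-dominated** if some probability measure $Q$ satisfies $P^M\le BQ$ for every task $M$. If the tasks share an input distribution $P_X$ and there are $B$ labels, then $Q=P_X\otimes\mathrm{Unif}$ works, however different the labeling rules are.

### B. Characterization of the Worst-Case Meta Generalization Error

Define
$$\Gamma=(1+\beta)^2\log^{7/2}(3m)\sqrt{\frac{Be^{\theta\beta}}{m}}.$$
Our first result is proved in Appendices A and B.

**Theorem 1.** *For every $B$-dominated problem and all $m,n\ge1$ and $\gamma>0$,*
$$|\overline{\mathrm{gen}}|\le C\,\Gamma+\frac{2\beta}{\sqrt n}.$$

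The next theorem, proved in Appendix C, shows that neither the constant $\theta$ nor the square root can be improved.

**Theorem 2.**

1. *If $m\ge64$ and $e^{\theta\beta}\ge64$, some finite $B$-dominated problem has*
$$\overline{\mathrm{gen}}\ge\frac1{100}\min\Big\{1,\sqrt{e^{\theta\beta}/m}\Big\}-\frac{3\beta}{\sqrt n}.$$
2. *If $e^{\theta\beta}/m\to\infty$ and $\beta/\sqrt n\to0$, there are finite $B$-dominated problems with $\overline{\mathrm{gen}}\to1$.*

Substituting $\theta\beta=c\log m$ in the two theorems gives the threshold.

**Corollary 1.** *Fix $c>0$, let $\gamma=c\,\theta^{-1}m\log m$, and let $m\to\infty$ with $n/\log^2m\to\infty$. The supremum over $B$-dominated problems satisfies*
$$\sup|\overline{\mathrm{gen}}|\longrightarrow\begin{cases}0,&c<1,\\1,&c>1.\end{cases}$$
*If $c<1$ and $n\ge m$, then $\sup|\overline{\mathrm{gen}}|=m^{-(1-c)/2+o(1)}$.*

**Remark 1 (Comparison with [1]).** The bound $\gamma/m+\gamma/n$ of [1, Theorem 4] is vacuous throughout Corollary 1. The bound $\gamma/(2mn)$ given by [1, Theorem 3] tends to zero on both sides of the threshold, so it cannot hold for unseen tasks. It does hold for fresh samples from the training tasks, which is the gap that the identity in [1, Theorem 1] describes. The step in its proof that replaces a training task by a new one needs $U$ to be independent of that task and its data. A similar implicit assumption is noted in [9]. Our proofs use no result of [1].

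### C. Example: Feature Selection

Both lower bounds use the following model. There is a finite set $\mathcal I$ of features and a random *region* $s$, whose law is the same for all tasks. A task $M$ assigns a target feature $M(s)$ to each region.

A sample is a pair $(s,b)$, where $b\in\{0,1\}^{\mathcal I}$ records which features give a wrong answer. Given $s$, we have $b_{M(s)}=0$, and the other bits are independent $\mathrm{Bern}(\theta)$. A predictor $h$ also assigns a feature to each region, and it incurs loss $b_{h(s)}$. Its risk is therefore
$$\theta\Pr\big(h(s)\ne M(s)\big).\tag{4}$$

If $Q$ makes all bits independent $\mathrm{Bern}(\theta)$, then $dP^M/dQ=B\,\mathbf 1\{b_{M(s)}=0\}$, so the model is $B$-dominated. For integer $B$, it is realized by noiseless classification with shared inputs. The input is $(s,v)$ with $v$ uniform on $[B]^{\mathcal I}$, the label is $v_{M(s)}$, and $h$ predicts $v_{h(s)}$.

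The model explains the threshold. Suppose that a meta parameter simply lists the targets of the training tasks. The base-learner pays $\log m$ nats to find the right entry and gains $\theta\beta$ from the reduced loss. Memorization becomes profitable when $\theta\beta>\log m$.

## V. Excess Meta Risk of the Meta Gibbs Algorithm

### A. Notation

An *$(H,K)$-comparator* consists of a meta parameter $u^*$ and a distribution $\rho_M$ over $w$ for each task, such that
$$\pi(\{u^*\})\ge e^{-H},\qquad\mathbb E\,\mathrm{KL}\big(\rho_T\|\pi(\cdot|u^*)\big)\le K.$$
Let $L^*$ be the infimum of $\mathbb E\int L_P(u^*,w,T)\rho_T(dw)$ over these comparators. Given the training data, define
$$\mathcal R_\gamma=\mathbb E[L_P(U,W_T,T)\mid D_{1:m}],\qquad\mathcal R^{\mathrm{or}}_\gamma=\mathbb E\big[\inf_wL_P(U,w,T)\mid D_{1:m}\big].$$
The second quantity is the risk when an oracle adapts to the test task.

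### B. Characterization of the Worst-Case Excess Meta Risk

The proofs of the next two theorems are in Appendices D and E.

**Theorem 3.** *Every $B$-dominated problem satisfies*
$$\mathbb E\,\mathcal R_\gamma\le L^*+\frac{K+H/m+C\Gamma}{\beta}+\frac\beta n.$$
*In particular, fix $B,H,K$, and let $m\to\infty$ with $n/\log^2m\to\infty$. The choice $\theta\beta=\log m-12\log\log m$ gives*
$$\mathbb E\,\mathcal R_\gamma\le L^*+\frac{\theta K+o(1)}{\log m}.$$

**Theorem 4.** *Fix $B>1$ and $H,K>0$. For every large $m$ there is a finite feature selection problem, not depending on $n$ or $\gamma$, such that*
$$\mathbb E\inf_{\gamma\ge0}\mathcal R_\gamma\ge L^*+(1-o(1))\frac{\theta K}{\log m},$$
$$\mathbb E\inf_{\gamma\ge0}\mathcal R^{\mathrm{or}}_\gamma\ge L^*+(1-e^{-H}-o(1))\frac{\theta K}{\log m}.$$
*The $o(1)$ terms vanish as $m\to\infty$, uniformly in $n\ge1$.*

Thus, for $n/\log^2m\to\infty$, the worst-case excess risk at the best temperature is $(1+o(1))\theta K/\log m$. For binary classification with shared inputs, guaranteeing excess risk $\epsilon$ takes $\exp((1+o(1))K/(2\epsilon))$ tasks, even with unlimited samples per task.

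**Remark 2 (Scope of the lower bound).** The infimum is inside the expectation, so Theorem 4 covers every rule for choosing $\gamma$ from the training data and the true environment. Its second inequality covers every base-learner at test time. It is a worst-case statement: the problem depends on $m$, and its meta parameter has about $m\log m$ nats of storage.

**Remark 3 (Two temperatures).** Suppose instead that $U$ is drawn proportionally to $\pi(du)\prod_iV(u,D_i)^{\gamma'/\gamma}$, with $\gamma'$ tuned separately, as in [4], [5]. A standard argument, recalled in Appendix D, gives excess risk at most $\sqrt{2K/n}+\sqrt{2H/m}$. The logarithmic rate is therefore caused by the constraint $\gamma'=\gamma$, which a single joint Gibbs distribution imposes.

## VI. Conclusion and Future Works

On $B$-dominated environments, the meta Gibbs algorithm generalizes up to $\gamma\approx\theta^{-1}m\log m$ and, in the worst case, no further. This limits its base-learner to inverse temperature $\theta^{-1}\log m$ and fixes the best guaranteed excess risk at $\theta K/\log m$ to first order. The logarithmic factors in Theorem 1 remain to be determined, as does the exact excess risk when $K$ is proportional to $\log m$.

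## Appendix

### A. Reduction to Population Risks

We start with a form of the supervised bound of [10].

**Lemma 1.** *For each $x$, let $\hat L(x)$ be an average of $N$ independent $[0,1]$-valued variables, with mean $L(x)$. Let $\hat\rho$ and $\rho$ be the Gibbs distributions with energies $\hat L$ and $L$, a common prior and inverse temperature $\lambda$. Put $g=\mathbb E\int(L-\hat L)\,d\hat\rho$. Then*
$$\mathbb E\,\mathrm{KL}(\hat\rho\|\rho)\le\lambda g\le\frac{\lambda^2}{2N}.$$

*Proof.* We have
$$\mathrm{KL}(\hat\rho\|\rho)=\lambda\int(L-\hat L)\,d\hat\rho-\log\int e^{\lambda(L-\hat L)}d\rho.$$
The logarithm has nonnegative mean by Jensen's inequality, which gives the first claim. The Donsker–Varadhan inequality and Hoeffding's lemma give $2\lambda g\le\mathbb E\,\mathrm{KL}(\hat\rho\|\rho)+\lambda^2/(2N)$, and the second claim follows. ∎

Define $q_{u,M}$ and $V(u,M)$ by replacing $L_E$ with $L_P$ in the base-learner. Put
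$$F(u,M)=-\frac1\beta\log V(u,M),\qquad G(u,M)=\int L_P(u,w,M)\,q_{u,M}(dw).$$
Let $\bar F(u)$ and $\bar G(u)$ be their averages over $M_1,\dots,M_m$.

**Lemma 2.** *The following hold, where $u$ is any atom of $\pi$ and may depend on $M_{1:m}$:*
$$\big|\overline{\mathrm{gen}}-\mathbb E[G(U,T)-\bar G(U)]\big|\le2\beta/\sqrt n,\tag{5}$$
$$\mathbb E\,L_P(U,W_T,T)\le\mathbb E\,F(U,T)+\frac{\beta}{2n},\tag{6}$$
$$\mathbb E[\bar F(U)\mid M_{1:m}]\le\bar F(u)+\frac1\gamma\log\frac1{\pi(\{u\})}+\frac\beta{2n}.\tag{7}$$

*Proof.* Condition on $M_{1:m}$ and apply Lemma 1 to $(U,W_{1:m})$, with $\lambda=\gamma$ and $N=mn$. First,
$$0\le\frac1m\sum_i\mathbb E[L_P(U,W_i,M_i)-L_E(U,W_i,D_i)]\le\frac\beta{2n}.$$
Second, the population Gibbs distribution has $U$-marginal $\rho\propto e^{-\gamma\bar F}\pi$, so the chain rule gives
$$\mathbb E\,\mathrm{KL}(P^\gamma_{U|D_{1:m}}\|\rho)+\sum_i\mathbb E\,\mathrm{KL}(q_{U,D_i}\|q_{U,M_i})\le\frac{m\beta^2}{2n}.$$
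The bound on the first term, together with (1), proves (7). By Pinsker's and Jensen's inequalities, the bound on the sum shows that $\frac1m\sum_i\mathbb E L_P(U,W_i,M_i)$ is within $\beta/(2\sqrt n)$ of $\mathbb E\bar G(U)$.

Conditionally on $(U,T)$, Lemma 1 gives $\mathbb E\,\mathrm{KL}(q_{U,D_T}\|q_{U,T})\le\beta^2/(2n)$. With (1), this proves (6). With Pinsker's inequality, it places $\mathbb E L_P(U,W_T,T)$ within $\beta/(2\sqrt n)$ of $\mathbb E G(U,T)$. Adding the three errors proves (5). ∎

### B. Proof of Theorem 1

Fix $d$ tasks with densities $p_1,\dots,p_d\le B$ with respect to $Q$. Their possible risk vectors form the set
$$\mathcal A=\Big\{\Big(\int\phi\,p_i\,dQ\Big)_{i\le d}:0\le\phi\le1\Big\}\subset[0,1]^d,$$
which is compact by weak compactness in $L^2(Q)$. Let $\kappa$ be either of the functions
$$\kappa_0(y)=e^{-\beta y},\qquad\kappa_1(y)=(1+y)e^{-\beta y}.$$
For a probability measure $\mu$ on $\mathcal A$, put $v_i(\mu)=\int\kappa(x_i)\,\mu(dx)$.

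The first lemma limits how much a Gibbs distribution can specialize to one task. It is the source of the constant $\theta$.

**Lemma 3.** *For every $\mu$,*
$$\int\big\|(\kappa(x_i)/v_i(\mu))_{i\le d}\big\|_2\,\mu(dx)\le\sqrt{2d\,e^{\theta\beta}\log(3d)}.$$

*Proof.* Write $v_i=v_i(\mu)$ and define
$$\omega(x)=\frac1d\sum_j\frac{\kappa(x_j)}{v_j},\qquad r_i(x)=\frac{\kappa(x_i)}{v_i\,\omega(x)}.$$
Then $\omega\mu$ is a probability measure and $\sum_ir_i(x)=d$. Let $\mathsf P$ be the law on $[d]\times\mathcal A$ given by $\mathsf P(j,dx)=d^{-1}r_j(x)\omega(x)\mu(dx)$. Its first marginal is uniform. We claim that, for all $t>0$,
$$\eta:=\mathsf P\{(j,x):r_j(x)>t\}\le2e^{\theta\beta}/t.\tag{8}$$

Assume $\eta>0$. Draw $(J,X)$ from $\mathsf P$ conditioned on this event, and let $J'$ be a copy of $J$ independent of $(J,X)$. Since $\Pr(J'=j)\le1/(d\eta)$, we have $\mathbb E\,r_{J'}(X)\le1/\eta$. Jensen's inequality gives
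$$\log(t\eta)\le\mathbb E\log\frac{r_J(X)}{r_{J'}(X)}=\mathbb E\log\frac{\kappa(X_J)}{\kappa(X_{J'})}\le\log2+\beta\,\mathbb E[X_{J'}-X_J].$$
The normalizers $v_J$ and $v_{J'}$ cancel because $J$ and $J'$ have the same law.

Let $\bar p=\mathbb E\,p_J$. Both $\bar p$ and $p_J$ lie in $[0,B]$, so $(\bar p-p_J)_+\le\bar p\,(1-p_J/B)$. Hence
$$\mathbb E[X_{J'}-X_J]\le\mathbb E\int(\bar p-p_J)_+\,dQ\le1-\frac1B\int\bar p^{\,2}dQ\le\theta.$$
This proves (8).

Since $r_j\le d$, integrating (8) shows that the $\mathsf P$-mean of $r_j(x)$ is at most $1+2e^{\theta\beta}\log d\le2e^{\theta\beta}\log(3d)$. That mean equals $d^{-1}\int\|r\|_2^2\,\omega\,d\mu$. The integral in the lemma equals $\int\|r\|_2\,\omega\,d\mu$, so Cauchy–Schwarz completes the proof. ∎

**Lemma 4.** *For $c\in(0,\infty)^d$, let $\nu(x)$ be the unit vector in the direction of $(c_i\kappa(x_i))_{i\le d}$. Then*
$$\mathrm{Rad}(\nu(\mathcal A))\le C\sqrt B\,(1+\beta)\log^{3/2}(3d).$$

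*Proof.* We cover $\mathcal A$ by the perceptron argument of [16], working in $L^2(Q)$. Given $\phi$, start from $\psi=0$. While some $i$ has $|\langle\phi-\psi,p_i\rangle|>\epsilon$, add $\pm(\epsilon/B)p_i$ to $\psi$, with the sign of that inner product.

Since $\|p_i\|^2\le B$, each step lowers $\|\phi-\psi\|^2$ by at least $\epsilon^2/B$. There are thus at most $B/\epsilon^2$ steps and at most $(3d)^{B/\epsilon^2}$ possible outputs. Clipping the vectors $(\langle\psi,p_i\rangle)_i$ to $[0,1]^d$ gives an $\epsilon$-cover of $\mathcal A$ in $\ell_\infty$.

The derivative of $\nu$ in a direction $y$ is the projection of $(\nu_i\,(\log\kappa)'(x_i)\,y_i)_i$ onto $\nu^\perp$. As $|(\log\kappa)'|\le1+\beta$, the map $\nu$ is $(1+\beta)$-Lipschitz from $\ell_\infty$ to $\ell_2$ on $[0,1]^d$. Therefore
$$\log\mathcal N(\nu(\mathcal A),\epsilon)\le B(1+\beta)^2\epsilon^{-2}\log(3d).$$
Apply (2) with $\varrho=1$ and $a=d^{-1/2}$. ∎

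**Lemma 5.** *For any $m$ tasks, the set $S_\kappa=\{(\log v_i(\mu))_{i\le m}:\mu\}$ satisfies $\mathrm{Rad}(S_\kappa)\le Cm\Gamma$.*

*Proof.* Suppose that $d$ coordinates are $\epsilon$-shattered with levels $h_i$, where $\epsilon\le1$. Restrict to these $d$ tasks and put $c_i=e^{-h_i}$. For each sign vector $\sigma$, some $\mu$ satisfies $\sigma_i(c_iv_i(\mu)-1)\ge\epsilon/2$ for all $i$.

The set of vectors $(c_iv_i(\mu)-1)_{i\le d}$ is compact and convex. By the preceding inequality, its support function at $y$ is at least $\epsilon\|y\|_1/2$, so it contains $[-\epsilon/2,\epsilon/2]^d$. We can therefore choose $\mu_\sigma$ with
$$c_iv_i(\mu_\sigma)=1+\epsilon\sigma_i/2\quad\text{for all }i.$$
In particular, $c_i\le3/(2v_i(\mu_\sigma))$. Lemma 3 now gives
$$\frac{\epsilon d}2+\sum_i\sigma_i=\int\sum_i\sigma_ic_i\kappa(x_i)\,\mu_\sigma(dx)\le\frac32\sqrt{2d\,e^{\theta\beta}\log(3d)}\ \sup_{x\in\mathcal A}|\langle\sigma,\nu(x)\rangle|.$$
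The weights $c_i$ do not depend on $\sigma$, so we may average over $\sigma$ and use Lemma 4. This yields
$$\mathrm{fat}(S_\kappa,\epsilon)\le C\Delta/\epsilon^2,\qquad\Delta=B(1+\beta)^2e^{\theta\beta}\log^4(3m).$$

The set $S_\kappa/(1+\beta)$ lies in $[-1,1]^m$ and satisfies the same shattering bound. By (3), and by (2) with $a=1$ and $\varrho=\sqrt m$,
$$\frac{\mathrm{Rad}(S_\kappa)}{1+\beta}\le C\sqrt m+C\sqrt{m\Delta}\int_{m^{-1/2}}^1\frac{\sqrt{\log(2/\epsilon)}}{\epsilon}\,d\epsilon\le C\sqrt{m\Delta}\,\log^{3/2}(3m).$$
This is the claim. ∎

For each $u$, let $\mu$ be the law of $(L_P(u,w,M_i))_{i\le m}$ when $w\sim\pi(\cdot|u)$. This choice shows that
$$(-\beta F(u,M_i))_i\in S_{\kappa_0},\qquad\big(\log(1+G(u,M_i))\big)_i\in S_{\kappa_1}-S_{\kappa_0}.$$
The function $y\mapsto e^y-1$ is $2$-Lipschitz on $[0,\log2]$ and vanishes at $0$. Lemma 5, contraction and symmetrization give
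$$\mathbb E\sup_u|\mathbb E_TG(u,T)-\bar G(u)|\le C\Gamma,\qquad\mathbb E\sup_u|\mathbb E_TF(u,T)-\bar F(u)|\le\frac{C\Gamma}\beta.\tag{9}$$
Since $T$ is independent of $U$, Theorem 1 follows from (5) and (9). ∎

### C. Proof of Theorem 2

We may assume $\beta\le\sqrt n$, since part 1 is trivial otherwise. Use the model of Section IV-C with one region, $N$ features and a uniformly random target. The integers $A\le N$ are chosen below so that $R:=\sqrt{e^{\theta\beta}/A}\ge8$.

A meta parameter is an $A$-element subset $u$ of $[N]$, with uniform prior. The parameter $w\in[A]$ selects the $w$-th feature of $u$. An additional parameter $w=0$ abstains and always incurs loss $1$. The prior weights are proportional to $1/A$ for each $w\in[A]$ and to $Re^{(1-\theta)\beta}$ for $w=0$.

Up to a common factor, the population Gibbs weights are $R$ for abstention, $1/A$ for each wrong feature, and $R^2$ for the target. Hence $F$ and $G$ depend only on whether the target is in $u$, and
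$$G_{\rm out}\ge\frac R{R+1},\qquad G_{\rm in}\le\frac{R+1}{R^2+R}=\frac1R,\qquad\beta(F_{\rm out}-F_{\rm in})\ge\log\frac{R^2+R}{R+1}=\log R.$$

Let $f(u)$ be the fraction of training tasks whose target is in $u$. Applying (7) to a maximizer of $f$ gives
$$\mathbb E\max_uf(u)-\mathbb Ef(U)\le\frac1{\log R}\Big(\frac1m\log\binom NA+\frac{\beta^2}{2n}\Big).$$
Also, $\mathbb E[G(U,T)-\bar G(U)]=(G_{\rm out}-G_{\rm in})(\mathbb Ef(U)-A/N)$, and $1-2/R\le G_{\rm out}-G_{\rm in}\le1$. By (5),
$$\overline{\mathrm{gen}}\ge(G_{\rm out}-G_{\rm in})\Big(\mathbb E\max_uf(u)-\frac AN-\frac{\log\binom NA}{m\log R}\Big)-\frac{3\beta}{\sqrt n}.\tag{10}$$

*Part 1.* Take $A=\lfloor\min\{e^{\theta\beta},m\}/64\rfloor$ and $N=2A$. Group the features in pairs, and from each pair select the more frequent training target.

The difference $Y$ of the two counts in a pair has $\mathbb EY^2=m/A$ and $\mathbb EY^4\le4(m/A)^2$. Hölder's inequality gives $\mathbb E|Y|\ge\frac12\sqrt{m/A}$, so
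$$\mathbb E\max_uf(u)\ge\frac12+\frac{A}{2m}\mathbb E|Y|\ge\frac12+\frac14\sqrt{A/m}.$$
Moreover,
$$\frac{\log\binom{2A}A}{m\log R}\le\frac{2A}{3m}\le\frac1{12}\sqrt{A/m}.$$
The first term of (10) is thus at least $\frac34\cdot\frac16\sqrt{A/m}$. The claim follows from $A\ge\min\{e^{\theta\beta},m\}/128$.

*Part 2.* Take $A=m$, so that $R\to\infty$, and let $N=m\lceil\log R\rceil$. Then $\max_uf(u)=1$ and $\log\binom NA\le m\log(e\lceil\log R\rceil)$. The right side of (10) tends to $1$. ∎

### D. Proof of Theorem 3

For any comparator, (6), (9) and (7) give
$$\mathbb E\mathcal R_\gamma\le\mathbb E\bar F(U)+\frac{C\Gamma}\beta+\frac\beta{2n}\le\mathbb EF(u^*,T)+\frac H\gamma+\frac{C\Gamma}\beta+\frac\beta n.$$
By (1), $\mathbb EF(u^*,T)$ exceeds the comparator's risk by at most $K/\beta$. For the stated choice of $\beta$, we have $\Gamma=O((\log m)^{-1/2})$ and $\beta/n=o(1/\log m)$. ∎

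For Remark 3, put $\hat F(u,D)=-\beta^{-1}\log V(u,D)\in[0,1]$. The modified meta-learner is a Gibbs algorithm with energy $\frac1m\sum_i\hat F(u,D_i)$ and inverse temperature $\gamma'$. Applying Lemma 1 and (1) at each level bounds its risk by
$$\mathbb E\hat F(U,D_T)+\frac\beta{2n}\le\mathbb E\hat F(u^*,D_T)+\frac H{\gamma'}+\frac{\gamma'}{2m}+\frac\beta{2n}.$$
Again $\mathbb E\hat F(u^*,D_T)$ exceeds the comparator's risk by at most $K/\beta$. Take $\beta=\sqrt{2nK}$ and $\gamma'=\sqrt{2mH}$.

### E. Proof of Theorem 4

Throughout, $m$ is large, and implied constants depend only on $B,H,K$. Put
$$\Lambda=\log m,\quad\varepsilon=\Lambda^{-1/8},\quad k=\lceil e^{\sqrt\Lambda}\rceil,\quad N=\lceil m\Lambda^2\rceil,\quad\beta_0=\frac{(1+\varepsilon)\Lambda}\theta,$$
$$\delta=\frac K{\log k},\qquad\alpha=\frac{(1-4\varepsilon)\log k}\Lambda,\qquad\eta=\varepsilon\delta\alpha,\qquad g=\theta\delta\alpha=(1-4\varepsilon)\frac{\theta K}\Lambda.$$

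**Construction.** The regions $0,1,2$ have probabilities $1-\alpha-\eta$, $\alpha$ and $\eta$. The features are $[N]\cup\{\star,\circ\}$. We write tasks and predictors as triples indexed by region.

A task is $(t,c,\star)$, where $t$ is uniform on $[N]$. Independently, $c$ is uniform on $[k]$ with probability $\delta$ and equals $\star$ otherwise. The feature $\circ$ is never a target.

The task-specific parameter $w=(j,l)$ has uniform prior on $[k]\times[m]$. There are three kinds of meta parameter.

| Meta parameter | Prior mass | Predictor for $w=(j,l)$ | Oracle risk, by (4) |
|---|---|---|---|
| $u^*$ | $e^{-H}$ | $(\circ,j,\circ)$ | $\theta-g$ |
| decoy $u^0$ | $1-e^{-H}-1/m$ | $(\circ,k+j,\star)$ | $\theta-\varepsilon g$ |
| lists $u\in[N]^m$ | $1/m$ in total, uniform | $(u_l,\circ,\circ)$ | at least $\theta-\Lambda^{-2}$ |

Consider the comparator that uses $u^*$, sets $j=c$ when $c\in[k]$, and otherwise follows the prior. Its average KL divergence is $\delta\log k=K$, and its risk is $\theta-g$. No meta parameter has smaller oracle risk, so $L^*=\theta-g$. Every $u\ne u^*$ has oracle risk at least $\theta-o(g)$.

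**Step 1: for $\beta\le\beta_0$, the base-learner does not find $c$.** Consider a task with $c\in[k]$, and let $n_1\sim\mathrm{Bin}(n,\alpha)$ count its samples in region 1. Define
$$\xi_j=\exp\Big(-\frac\beta n\,\#\{\text{errors of feature }j\text{ on these samples}\}\Big).$$
Then $\xi_c=1$. Given $n_1$, the other $\xi_j$ are i.i.d. in $[0,1]$ with mean $\mu=e^{-an_1}$, where
$$a=-\log(1-\theta+\theta e^{-\beta/n})\le\min\{\theta\beta/n,\ \log B\}.$$

Under $u^*$, the base-learner selects $j=c$ with probability $1/(1+\Sigma)$, where $\Sigma=\sum_{j\in[k]\setminus\{c\}}\xi_j$. Since $y^\xi\le1-\xi+\xi y$ for $y,\xi\in[0,1]$,
$$\mathbb E\Big[\frac1{1+\Sigma}\,\Big|\,n_1\Big]=\int_0^1\mathbb E[y^\Sigma|n_1]\,dy\le\int_0^1(1-\mu+\mu y)^{k-1}dy\le\psi(n_1),$$
where $\psi(x)=\min\{1,e^{ax}/k\}$.

The variable $a(1+n_1)$ has mean at most $\log B+\theta\beta_0\alpha\le(1-2\varepsilon)\log k$. Its variance is at most $a^2n\alpha\le\log B\log k$. Chebyshev's inequality at the level $(1-\varepsilon)\log k$ gives
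$$\mathbb E\psi(1+n_1)\le\zeta:=k^{-\varepsilon}+\frac{\log B}{\varepsilon^2\log k}=O(\varepsilon^2).$$
The function $\psi$ is nondecreasing, and the size-biased law of $n_1$ is that of $1+\mathrm{Bin}(n-1,\alpha)$. Hence
$$\mathbb E\frac1{1+\Sigma}\le\zeta,\qquad\mathbb E\frac{n_1/n}{1+\Sigma}\le\alpha\zeta.\tag{11}$$
In particular, $u^*$ with the Gibbs base-learner has risk at least $\theta-\zeta g$ for all $\beta\le\beta_0$.

**Step 2: for $\beta\le\beta_0$, the decoy outweighs $u^*$ in likelihood.** For $\beta>0$, let
$$Y_\beta(D)=\frac1\beta\log\frac{V(u^*,D)}{V(u^0,D)}\in[-1,1].$$
This is a sum of three regional contributions. Region 0 contributes zero. Region 2 contributes a term with mean $-\theta\eta=-\varepsilon g$. Region 1 contributes
$$\frac1\beta\Big(\log\sum_{j\le k}\xi_j-\log\sum_{j\le k}\xi_{k+j}\Big).$$

If $c=\star$, this last term has mean zero. If $c\in[k]$, then given $n_1$ the second sum has the law of $\Sigma+\xi_{k+1}$. Since $\xi_{k+1}\ge e^{-\beta n_1/n}$ and $y\mapsto\log(e^y+\Sigma)$ is convex, (11) bounds the mean by
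$$\frac1\beta\mathbb E\log\frac{1+\Sigma}{e^{-\beta n_1/n}+\Sigma}\le\mathbb E\frac{n_1/n}{1+\Sigma}\le\alpha\zeta.$$
Thus $\mathbb EY_\beta\le\delta\alpha\zeta-\varepsilon g\le-\varepsilon g/2$.

We next make this uniform in $\beta$. The quantity $-\beta^{-1}\log V(u,D)$ is the average, over $y\in[0,1]$, of the Gibbs mean of $L_E$ at inverse temperature $y\beta$. The derivative of that mean in the inverse temperature is minus a variance, of size at most $1/4$. So this quantity is $1/8$-Lipschitz in $\beta$, and $Y_\beta$ is $1/4$-Lipschitz.

Take a grid of mesh $\varepsilon g$ in $(0,\beta_0]$, which has $\Lambda^{O(1)}$ points. By Chebyshev's inequality and a union bound, with probability at least $1-\Lambda^{O(1)}/m$, every grid point satisfies $\frac1m\sum_iY_\beta(D_i)\le-\varepsilon g/4$. On this event, $\prod_iV(u^*,D_i)\le\prod_iV(u^0,D_i)$ for all $\beta\le\beta_0$. Therefore
$$P^\gamma(u^*|D_{1:m})\le\frac{e^{-H}}{1-1/m}\qquad\text{for all }\beta\le\beta_0.\tag{12}$$

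**Step 3: for $\beta\ge\beta_0$, the lists outweigh $u^*$.** Among all $mn$ training samples, let $f_1$ be the fraction that lie in region 0 and on which $\circ$ errs. Let $f_2$ be the fraction outside region 0. Then
$$\mathbb E[f_1-f_2]=\theta-(1+\theta)(\alpha+\eta)\ge\theta-4\alpha.$$
By Chebyshev's inequality, $f_1-f_2\ge\theta-5\alpha$ with probability at least $1-1/(m\alpha^2)$.

All predictors of $u^*$ use $\circ$ in region 0, so $\prod_iV(u^*,D_i)\le e^{-\gamma f_1}$.

Now draw a uniform list $u$ and independent uniform indices $l_1,\dots,l_m\in[m]$. The indices are distinct with probability $m!/m^m\ge e^{-m}$. Given this, with probability $N^{-m}$, each $u_{l_i}$ equals the region-0 target of $M_i$. In that case no errors occur in region 0. Hence
$$\frac1{N^m}\sum_{u\in[N]^m}\prod_iV(u,D_i)\ge(eN)^{-m}e^{-\gamma f_2}.$$
For $\beta\ge\beta_0$,
$$\beta(\theta-5\alpha)-\log(eN)\ge\Lambda^{7/8}-O(\Lambda^{1/2})\ge1.$$
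The lists have total prior mass $1/m$. On the event $f_1-f_2\ge\theta-5\alpha$, we conclude that
$$P^\gamma(u^*|D_{1:m})\le me^{-m}\qquad\text{for all }\beta\ge\beta_0.\tag{13}$$

**Step 4: conclusion.** With probability $1-o(1)$, uniformly in $n$, both (12) and (13) hold. Recall that every $u\ne u^*$ has oracle risk at least $\theta-o(g)$.

On this event, Step 1 and (13) give $\mathcal R_\gamma\ge\theta-o(g)$ simultaneously for all $\gamma$. Likewise, (12) and (13) give $\mathcal R^{\mathrm{or}}_\gamma\ge\theta-(e^{-H}+o(1))g$ for all $\gamma$. Off the event, both risks are still at least $L^*=\theta-g$. Taking expectations and using $g=(1-o(1))\theta K/\log m$ proves both claims. ∎
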